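# Growth without rewiring limits high-order consensus even in expander networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study high-order ($n\ge3$) consensus with fixed gains in undirected networks that grow one agent at a time. Each agent has at most $q$ neighbors, link weights are at most $w_{\max}$, and no link is ever removed or weakened. Consensus is known to be lost if the algebraic connectivity $\lambda_2$ tends to zero, a condition that expander graphs avoid. We prove limits that apply to every such growing network, expanders included:
$$\limsup_{N\to\infty}\lambda_2\le \tfrac12\, qw_{\max},\qquad \liminf_{N\to\infty}\lambda_2\le\kappa\, qw_{\max}.$$
The universal constant $\kappa$ is the value of a one-dimensional variational problem, and $0.227<\kappa<0.245$. We construct networks showing that both constants are best possible as $q\to\infty$. If rewiring is allowed, both become $1$. For third-order consensus with gains $a_0,a_1,a_2$, this gives two asymptotically sharp thresholds for $a_0/(a_1a_2qw_{\max})$. Above $\kappa$, every growing network loses consensus before its size has multiplied by a fixed factor. Above $1/2$, consensus fails at all sufficiently large sizes.

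## I. Introduction

Consensus algorithms let a group of agents agree on a common state by comparing measurements with their neighbors [4]. When the agents are chains of three or more integrators [5], convergence depends on how well the network is connected. This matters for networks that are built up over time, since gains that work for the initial group may fail once more agents have joined.

Tegling, Bamieh and Sandberg [1] showed that no fixed gains remain stabilizing if the algebraic connectivity $\lambda_2$ tends to zero with the network size. This covers lattices and bounded-degree planar graphs, and extends a leader-follower result of Yadlapalli *et al.* [6]. One remedy is to change the algorithm, as in serial consensus [7]. Another, discussed in [2], [3], is to use expander graphs, for which $\lambda_2$ stays bounded away from zero. The best $q$-regular expanders have $\lambda_2\approx q-2\sqrt{q-1}$ [9], [10], matching the Alon–Boppana bound [8].

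The families considered in [2] need not be nested, so the network may be redesigned at every size. The scenario that motivates [1] is more restrictive: agents are added, with their links, to a network that is already there. In this paper we ask how far the result of [1] extends in that scenario. Can the hypothesis $\lambda_2\to0$ be dropped, and for which gains?

We answer this for large $q$, up to lower-order terms. An agent must use enough links on arrival to be well connected, and must also keep enough free for those who come later. This conflict costs a factor $1/\kappa$, between $4.08$ and $4.41$, in algebraic connectivity. Gains that need $\lambda_2$ above a level larger than $\kappa qw_{\max}$ fail in every growing network. Gains that need only a smaller level succeed in a suitable one, provided that $q$ is large. If consensus is required only at an infinite sequence of sizes, the factor is exactly $2$.

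The closest work on growing expanders is by Dinitz, Schapira and Valadarsky [11]. They add one node at a time with a bounded number of edge changes, but these include deletions. The methods of [12], [13] optimize additions to a given finite graph. We are not aware of an earlier asymptotic bound for nested bounded-degree graphs that improves on Alon–Boppana. Our description of growth by a scale-invariant kernel follows an idea from the study of grown random graphs [14].

Section II sets up the problem. Section III states the main result, proves the bounds on $\lambda_2$, constructs matching networks and estimates $\kappa$. Section IV gives examples, and Section V concludes.

## II. Problem setup

### A. Network model and definitions

A graph $\mathcal G_N$ has nodes $1,\dots,N$ and weights $w_{ij}=w_{ji}\ge0$. Nodes $i$ and $j$ are neighbors if $w_{ij}>0$, and the degree of node $i$ is $\sum_jw_{ij}$. The Laplacian $L$ has eigenvalues $0=\lambda_1\le\lambda_2\le\dots\le\lambda_N$. For $x\in\mathbb R^N$, write
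$$Q(x)=x^TLx=\sum_{i<j}w_{ij}(x_i-x_j)^2,\qquad S(x)=\min_{c\in\mathbb R}\sum_i(x_i-c)^2 .$$
Then
$$\lambda_2(\mathcal G_N)=\min_{S(x)>0}\ Q(x)/S(x).\tag{1}$$
We consider sequences $\{\mathcal G_N\}_{N\ge N_0}$, where $\mathcal G_{N_0}$ is an initial network and later agents are numbered in order of arrival.

### B. $n$th order consensus

Each agent is a chain of $n\ge3$ integrators. As in [1], [5], the closed loop is
$$x_i^{(n)}=-\sum_{k=0}^{n-1}a_k\sum_jw_{ij}\big(x_i^{(k)}-x_j^{(k)}\big),\tag{2}$$
with gains $a_k>0$. Consensus is reached if $x_i^{(k)}-x_j^{(k)}\to0$ for all $i,j$, all $k<n$ and all initial states.

### C. Conditions for consensus and admissibility

Diagonalizing $L$ shows that consensus is reached if and only if
$$p_\lambda(s)=s^n+\lambda\,(a_{n-1}s^{n-1}+\dots+a_1s+a_0)$$
is Hurwitz for $\lambda=\lambda_2,\dots,\lambda_N$; see [1], [5]. Let $\mathcal H$ be the set of $\lambda>0$ for which $p_\lambda$ is Hurwitz. It need not be an interval [16], so we define
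$$\lambda_-=\inf\mathcal H,\qquad \lambda_+=\inf\{\lambda\ge0:(\lambda,\infty)\subset\mathcal H\},$$
with $\inf\emptyset=\infty$. Consensus fails if $\lambda_2<\lambda_-$, and is reached if $\lambda_2>\lambda_+$.

The Routh–Hurwitz criterion gives $\lambda_-\ge a_{n-3}/(a_{n-1}a_{n-2})>0$, which is the observation behind [1]. It also shows that $\lambda_-=\lambda_+$ for $n=3$ and $n=4$. For $n=3$,
$$\lambda_-=\lambda_+=\frac{a_0}{a_1a_2}.$$
For every $n$, a root locus argument shows that $\lambda_+<\infty$ if $a_{n-1}s^{n-1}+\dots+a_0$ is Hurwitz. Multiplying all gains by $c$ divides $\lambda_\pm$ by $c$.

**Definition 1 (Admissibility).** The algorithm (2) is *admissible* for $\{\mathcal G_N\}_{N\ge N_0}$ if it reaches consensus on $\mathcal G_N$ for every $N\ge N_0$.

## III. Limits to admissibility in growing networks

### A. Underlying assumptions

**Assumption 1 (Locality and bounded weights).** In every $\mathcal G_N$, each agent has at most $q$ neighbors and each weight is at most $w_{\max}$.

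**Assumption 2 (Fixed parameters).** The gains $a_k$ and the bounds $q$ and $w_{\max}$ do not depend on $N$.

**Assumption 3 (No rewiring).** For $i,j\le N$, the weight $w_{ij}$ in $\mathcal G_{N+1}$ is at least its value in $\mathcal G_N$.

The first two assumptions are those of [1]. The third is our reading of growth by the addition of agents, and it permits new links between old agents. We call a sequence that satisfies these assumptions a *growing network*, and we write
$$\Delta=qw_{\max}.$$
Our upper bounds use Assumption 1 only through the fact that all degrees are at most $\Delta$.

### B. Main result

We first define $\kappa$. A *profile* is a positive Borel measure $\mu$ on $(0,1)$ such that
$$d(\mu)=\int\Big(1+\frac1u\Big)\,\mu(du)<\infty .$$
It models growth in which agent $j$ gives weight $\mu(du)$ to agents numbered near $uj$. Each agent then receives weight $\int u^{-1}\mu(du)$ from later arrivals, so $d(\mu)$ is its final degree. For real $f\in L^2(0,1)$, let
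$$\mathcal E_\mu(f)=\int\!\!\int_0^1\big(f(x)-f(ux)\big)^2dx\,\mu(du),\qquad \operatorname{Var}f=\int_0^1f^2-\Big(\int_0^1f\Big)^2 .$$
Define
$$\gamma(\mu)=\inf_{\operatorname{Var}f>0}\frac{\mathcal E_\mu(f)}{\operatorname{Var}f},\qquad \kappa=\sup_{d(\mu)\le1}\gamma(\mu).\tag{3}$$
Since $\int_0^1f(ux)^2dx\le u^{-1}\int_0^1f^2$, subtracting the mean from $f$ gives
$$\mathcal E_\mu(f)\le2\,d(\mu)\operatorname{Var}f.\tag{4}$$
In particular, continuous functions suffice in the infimum in (3). Theorem 9 below shows that $0.227<\kappa<0.245$.

**Theorem 1.** *Consider the algorithm (2) with $n\ge3$ under Assumptions 1–3.*

1. *If $\lambda_->\kappa\Delta$, it is inadmissible for every growing network. Moreover, there is a $C$, depending only on $\lambda_-/\Delta$, such that consensus fails at some size in every interval $[N,CN]$ with $N\ge N_0$.*
2. *For every $\varepsilon>0$ and all sufficiently large $q$, there is a growing network for which it is admissible whenever $\lambda_+<(\kappa-\varepsilon)\Delta$.*
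3. *If $\lambda_->\Delta/2$, then in every growing network consensus fails at all sufficiently large sizes.*
4. *For every $q\ge4$, there is a growing network in which consensus is reached at infinitely many sizes whenever $\lambda_+<(q/2-\sqrt{2q}-2)\,w_{\max}$.*

*Proof.* By Section II-C, the four parts follow from Theorem 3, Theorem 7, Lemma 2 and Lemma 6, respectively. In parts 2 and 4, give every link the weight $w_{\max}$. ∎

For $n=3$ and $n=4$ we have $\lambda_-=\lambda_+$, so both thresholds are sharp as $q\to\infty$. Parts 1 and 3 hold for every $q$ and need no hypothesis on the limit of $\lambda_2$.

**Remark 1.** Parts 1 and 3 extend to the directed graphs with normal Laplacians treated in [1], if $\lambda_-$ is replaced by
$$\min\{a_{n-3}/(a_{n-1}a_{n-2}),\ a_{n-2}/a_{n-1}^2\}.$$
The complex Routh–Hurwitz condition in the proof of the main theorem of [1] fails when $\operatorname{Re}\lambda_2$ is below this number. Such graphs are balanced, and $\operatorname{Re}\lambda_2$ is the algebraic connectivity of the undirected graph with weights $(w_{ij}+w_{ji})/2$. These undirected graphs satisfy Assumption 3 and have degrees at most $\Delta$.

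### C. Upper bounds on the algebraic connectivity

The constant $1/2$ comes from comparing two sizes.

**Lemma 2.** *In a growing network, for $N_0\le N<M$,*
$$\Big(1-\frac1N\Big)\lambda_2(\mathcal G_N)+\Big(1-\frac NM\Big)\lambda_2(\mathcal G_M)\le\Delta.\tag{5}$$
*Consequently, $\limsup_{N\to\infty}\lambda_2(\mathcal G_N)\le\Delta/2$.*

*Proof.* Let $W$ be the sum of the degrees in $\mathcal G_N$. It equals the trace of the Laplacian, so $(N-1)\lambda_2(\mathcal G_N)\le W$.

By Assumption 3, the links leaving $\{1,\dots,N\}$ in $\mathcal G_M$ have total weight at most $N\Delta-W$. Using the indicator of this set in (1) gives
$$N(1-N/M)\,\lambda_2(\mathcal G_M)\le N\Delta-W.$$
Add the two inequalities and divide by $N$. For the last claim, let first $M$ and then $N$ tend to infinity along a subsequence that attains the upper limit. ∎

The constant $\kappa$ comes from comparing all sizes at once. A network need not follow any profile, but averaging over its sizes on a logarithmic scale produces one.

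**Theorem 3.** *For every $\varepsilon>0$ there is a $C=C(\varepsilon)$ such that, for every growing network and every $N_1\ge N_0$,*
$$\min_{N_1\le N\le CN_1}\lambda_2(\mathcal G_N)\le(\kappa+\varepsilon)\Delta .$$

*Proof.* Scale the weights so that $\Delta=1$, and put $\lambda=\kappa+\varepsilon$. Suppose that the claim is false. Then for each integer $k\ge2$ there are a growing network and an $N_1$ such that $\lambda_2(\mathcal G_N)>\lambda$ for $N_1\le N\le k^2N_1$. Set $P=kN_1$ and $M=kP$, and let $w_{ij}$ denote the weights in $\mathcal G_M$. All $o(1)$ terms below refer to $k\to\infty$.

Fix $f\in C[0,1]$. For $P\le N\le M$, apply (1) to $x_i=f(i/N)$. By Assumption 3,
$$\sum_{i<j\le N}w_{ij}\big(f(j/N)-f(i/N)\big)^2\ge\lambda N\big(\operatorname{Var}f-o(1)\big).\tag{6}$$
The error term is uniform in $N$ because $P\ge k$. We multiply (6) by $N^{-2}$ and sum over $P\le N\le M$. The right side becomes $\lambda(\operatorname{Var}f-o(1))\ln k$.

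On the left side, the links with $j<P$ have total weight at most $P/2$. Since $\sum_{N\ge P}N^{-2}\le2/P$, they contribute at most $4\|f\|_\infty^2$.

For a link with $j\ge P$, put $u=i/j$. Its weight is multiplied by at most
$$\sum_{N\ge j}\frac1{N^2}\big(f(j/N)-f(uj/N)\big)^2=\frac{\Phi(u)+o(1)}j,\qquad \Phi(u)=\int_0^1\big(f(x)-f(ux)\big)^2dx .$$
Indeed, the points $j/N$ have spacings $j/(N(N+1))\le1/j$, so $j$ times the sum is a Riemann sum up to a factor $1+O(1/j)$. The error is uniform in $u$ because $f$ is uniformly continuous.

Define measures on $[0,1]$, independent of $f$, by
$$\mu_k=\frac1{\ln k}\sum_{P\le j\le M}\ \sum_{i<j}\frac{w_{ij}}j\,\delta_{i/j}.$$
Their masses are at most $(1+\ln k)/\ln k$, and we have shown that
$$\int\Phi\,d\mu_k\ge\lambda\operatorname{Var}f-o(1).\tag{7}$$

Next we use the degree bound. Fix $B\ge1$, and set $c_i=1/i$ for $i\ge P$ and $c_i=B/P$ for $i<P$. For $i<j$ with $j\ge P$,
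$$\frac1j\Big(1+\min\Big\{\frac ji,B\Big\}\Big)\le c_i+c_j .$$
All degrees are at most $1$, so
$$\int\big(1+\min\{1/u,B\}\big)\,d\mu_k\le\frac1{\ln k}\sum_{i\le M}c_i\le\frac{B+1+\ln k}{\ln k}.\tag{8}$$

Let $\mu$ be a weak limit of a subsequence of the $\mu_k$. The integrands in (7) and (8) are continuous on $[0,1]$, so both inequalities pass to the limit. Letting $B\to\infty$ in (8) shows that $\mu(\{0\})=0$ and $\int(1+1/u)\,d\mu\le1$. Any atom at $1$ can be discarded, since $\Phi(1)=0$.

What remains is a profile with $d(\mu)\le1$ and, by (7), $\gamma(\mu)\ge\lambda>\kappa$. This contradicts (3). ∎

We also need the following consequence of (3).

**Lemma 4.** *Every profile satisfies $\mu((0,1))\ge\gamma(\mu)$ and*
$$\int(u^{-\beta}-1)^2\,\mu(du)\ge\gamma(\mu)\,\frac{\beta^2}{(1-\beta)^2}\qquad\text{for all }\beta\le\tfrac12.\tag{9}$$

*Proof.* For $\beta<1/2$, take $f(x)=x^{-\beta}$. Then
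$$\mathcal E_\mu(f)=\frac1{1-2\beta}\int(u^{-\beta}-1)^2d\mu,\qquad \operatorname{Var}f=\frac{\beta^2}{(1-2\beta)(1-\beta)^2},$$
which gives (9). The remaining claims follow by monotone convergence as $\beta\uparrow1/2$ and as $\beta\to-\infty$. ∎

### D. Networks that attain the bounds

The networks in this subsection are simple graphs with unit weights. Each link is created when the later of its two agents arrives. Our building blocks are ordinary expanders.

**Lemma 5 (Friedman).** *For every even $k\ge0$ and all sufficiently large $s$, there is a simple $k$-regular graph on $s$ nodes whose adjacency matrix $E$ satisfies $\|E-\frac ks\mathbf 1\mathbf 1^T\|\le2\sqrt k$.*

*Proof.* For $k\ge4$, see [9], [10]. For $k=0$ and $k=2$ the bound is trivial. ∎

For even $q$, a network that is redesigned at each large size can therefore keep $\lambda_2\ge q-2\sqrt q$. We now turn to nested graphs.

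#### 1) Consensus at infinitely many sizes

**Lemma 6.** *For every $q\ge4$, there is a growing network with unit weights such that $\lambda_2(\mathcal G_N)\ge q/2-\sqrt{2q}-2$ for infinitely many $N$.*

*Proof.* Let $R=\lfloor q/2\rfloor$, and let $k$ be the largest even integer not exceeding $q-R-1$. Then $q/2-2\le k\le q/2$.

For large $s$, form levels $\mathcal V_0,\mathcal V_1,\dots$ with $|\mathcal V_l|=sR^l$. Put a $k$-regular graph from Lemma 5 on each level. Link each agent of $\mathcal V_l$ to $R$ agents of $\mathcal V_{l+1}$, so that each of the latter has exactly one parent. All degrees are at most $k+R+1\le q$. The agents arrive level by level.

Consider the graph at the moment when level $m$ is complete. The vectors that are constant on each level form an invariant subspace of $L$. On its orthogonal complement, the links within levels alone give $Q(x)\ge(k-2\sqrt k)\|x\|^2$.

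If $x$ takes the value $f_l$ on level $l$, put $g_l=R^{l/2}(f_l-f_m)$. Then $g_m=0$, and the triangle inequality gives
$$Q(x)=s\sum_{l<m}\big(g_{l+1}-\sqrt R\,g_l\big)^2\ge s(\sqrt R-1)^2\sum_lg_l^2\ge(\sqrt R-1)^2S(x).$$
Hence $\lambda_2\ge\min\{k-2\sqrt k,(\sqrt R-1)^2\}\ge q/2-\sqrt{2q}-2$. ∎

#### 2) Consensus at every size

**Theorem 7.** *For every $\varepsilon>0$ and all sufficiently large $q$, there is a growing network with unit weights such that $\lambda_2(\mathcal G_N)\ge(\kappa-\varepsilon)q$ for every $N\ge N_0$. The initial size $N_0$ depends on $q$ and $\varepsilon$.*

*Proof.* We may assume that $\varepsilon<\kappa$. Choose a profile with $d(\mu)\le1$ and $\gamma:=\gamma(\mu)>\kappa-\varepsilon/2$. By (4), restricting $\mu$ to $[u_0,1-u_0]$ changes $\gamma$ arbitrarily little when $u_0$ is small. We therefore assume that $\mu$ is supported on such an interval.

We first build a dense weighted network from $\mu$, and then replace its links by expanders.

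*Step 1: Blocks and cells.* Let $m\ge1/u_0$ be a power of two, let $\ell_0$ be a positive integer, and put $t_0=m^2\ell_0$. Identify agent $i$ with the interval $(i-1,i]$.

The first *block* is $I_0=(0,t_0]$. For each $r=0,1,\dots$, divide $(2^rt_0,2^{r+1}t_0]$ into $m$ blocks of equal length. Every block $(t,t+\ell]$ other than $I_0$ then satisfies $\ell\le t/m$. Divide each block into $m$ *cells* of equal length. Every cell length is $\ell_0$ times a power of two.

*Step 2: A dense network.* Let $\Omega$ be the symmetric measure on $(0,\infty)^2$ obtained by adding the images of $\mu(du)\,dx$ under the maps $(u,x)\mapsto(x,ux)$ and $(u,x)\mapsto(ux,x)$. Its marginals are $d(\mu)\,dx$. Rescaling (3) gives, for all $T>0$,
$$\frac12\iint_{(0,T]^2}\big(f(x)-f(y)\big)^2d\Omega\ \ge\ \gamma\min_c\int_0^T(f-c)^2dx.\tag{10}$$

For agents $i\in I$ and $j\in J$ in different blocks, set
$$\bar w_{ij}=\frac{\Omega(I\times J)}{|I|\,|J|}.$$
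Within a block, set $\bar w_{ij}=0$. All row sums are at most $1$. Let $\bar L_N$ be the Laplacian of these weights on the first $N$ agents. Let $N_0$ be the right endpoint of the block containing $t_0/u_0$. We claim that
$$\lambda_2(\bar L_N)\ge\frac{m}{m+1}\,\gamma\qquad\text{for all }N\ge N_0.\tag{11}$$

A vector that is supported on one block and sums to zero is an eigenvector of $\bar L_N$. Its eigenvalue is the common degree of the agents in that block. We check that this degree is at least $\gamma$.

- For a block $(t,t+\ell]$ other than $I_0$, we have $(1-u_0)(t+\ell)\le t$. Its agents therefore have weight $\mu((0,1))$ to earlier blocks, and this is at least $\gamma$ by Lemma 4.
- For $I_0$, insert its indicator in (10) and let $T\to\infty$. This gives $\Omega(I_0\times(t_0,\infty))\ge\gamma t_0$. All agents linked to $I_0$ are present once $N\ge N_0$.

The orthogonal complement of these eigenvectors consists of the vectors $f$ that are constant on each block. Let $J=(t,t+\ell]$ be the block containing agent $N$, and write $N=t+\tau\ell$. Extend $f$ as a constant to all of $J$. Let $Q_T$ and $S_T$ denote the two quadratic forms of the dense network on the first $T$ agents.

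By (10), $Q_t\ge\gamma S_t$ and $Q_{t+\ell}\ge\gamma S_{t+\ell}$. Each agent of $J$ adds the same amount to $Q$, so
$$Q_N=(1-\tau)Q_t+\tau Q_{t+\ell}.$$
Let $z$ be the difference between the value of $f$ on $J$ and its mean over the first $t$ agents. Then
$$S_N=S_t+\frac{t\tau\ell}{t+\tau\ell}\,z^2,\qquad S_{t+\ell}=S_t+\frac{t\ell}{t+\ell}\,z^2 .$$
Since $\ell\le t/m$, it follows that
$$S_N\le\Big(1+\frac1m\Big)\big((1-\tau)S_t+\tau S_{t+\ell}\big).$$
This proves (11).

*Step 3: Replacing links by expanders.* Consider each unordered pair of cells $X,Y$ with positive weight $\bar w$ between their agents, where $|X|\le|Y|$. Cut $Y$ into pieces of size $|X|$. Join $X$ to each piece by a bipartite graph whose biadjacency matrix is a matrix $E$ from Lemma 5, with
$$s=|X|,\qquad k=2\big\lfloor q\bar w|X|/2\big\rfloor\le q .$$
These matrices exist once $\ell_0$ is large enough in terms of $q$. The result is an infinite simple graph. Since we rounded down, its degrees are at most $q$. Let $\mathcal G_N$ be its restriction to the first $N$ agents.

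Because $\mu$ is supported in $[u_0,1]$, both the number of blocks linked to a given block and the ratio of cell lengths in linked blocks are bounded in terms of $m$ and $u_0$. Each agent therefore belongs to at most $K=K(m,u_0)$ of the bipartite graphs. The bound $K$ is independent of $q$ and $\ell_0$.

Each bipartite graph satisfies $\|E-q\bar w\mathbf 1\mathbf 1^T\|\le2\sqrt q+2$. Let $A$ and $\bar A=(\bar w_{ij})$ be the two infinite adjacency matrices. For finitely supported $x$, summing over all pairs of a cell $X$ and a piece $Y'$ gives
$$|x^T(A-q\bar A)x|\le(2\sqrt q+2)\sum\big(\|x_X\|^2+\|x_{Y'}\|^2\big)\le K(2\sqrt q+2)\|x\|^2 .$$

It remains to compare the degrees at size $N$. Over the cells that have arrived completely, rounding loses at most $2K$ from the degree of any agent. At most one cell is incomplete, and an agent's total weight $q\bar w_{ij}$ into one cell is at most $q/m$. Therefore
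$$L_N\succeq q\bar L_N-\Big(\frac qm+K(2\sqrt q+4)\Big)I .$$
Together with (11), this gives
$$\frac{\lambda_2(\mathcal G_N)}q\ge\frac{m}{m+1}\,\gamma-\frac1m-\frac{K(2\sqrt q+4)}q\qquad\text{for all }N\ge N_0 .$$
Choose first $m$, then $q$, and finally $\ell_0$ sufficiently large. ∎

#### 3) Small neighborhoods

Large $q$ is needed only to approach the constant $\kappa$. The hypothesis $\lambda_2\to0$ of [1] can already be avoided with three neighbors.

**Corollary 8.** *A growing network with $\inf_N\lambda_2(\mathcal G_N)>0$ exists if and only if $q\ge3$. For every $q\ge3$ and every $n\ge3$, some fixed gains are therefore admissible for some growing network.*

*Proof.* For $q\le2$, connected graphs are paths or cycles, and $\lambda_2\to0$.

For $q\ge3$, take a network from Theorem 7 with degree bound $q_1$ and $\lambda_2\ge c>0$. Replace agent $i$ by a path $P_i$ on $q_1$ nodes, and assign the links of $i$ to distinct nodes of $P_i$. For $i>N_0$, assign a link to an earlier agent to the first node of $P_i$. All degrees are now at most $3$. Add the nodes path by path, in order.

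Suppose that $P_1,\dots,P_N$ are complete and $P_{N+1}$ is not. Given a vector $x$, let $y_i$ be its value at the first node of $P_i$ for $i\le N$, and let $\bar y$ be the mean of these values. Each link of $\mathcal G_N$ corresponds to a path of length less than $2q_1$ between two first nodes. Each edge lies on at most $q_1$ such paths. By Cauchy–Schwarz,
$$c\sum_i(y_i-\bar y)^2\le2q_1^2\,Q(x).$$

Every node can also be joined to the first node of a complete path in fewer than $2q_1$ steps, with each edge and each first node used at most $2q_1$ times. Hence
$$S(x)\le8q_1^2\,Q(x)+4q_1\sum_i(y_i-\bar y)^2\le\Big(8q_1^2+\frac{8q_1^3}c\Big)Q(x).$$
Thus $\lambda_2$ is bounded away from zero. By Section II-C, we can choose gains for which $\lambda_+$ is below this bound. ∎

### E. The value of $\kappa$

**Theorem 9.** *The constant in (3) satisfies*
$$2+\frac1{2\ln2}+\sum_{k\ge1}\frac{2^{k-1}}{(2^k-1)^2}\ \le\ \frac1\kappa\ \le\ \frac{0.96+\ln25}{0.95}.$$
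*In particular, $0.227<\kappa<0.245$.*

*Proof. The first inequality.* Write $u=e^{-h}$. We have
$$2^{k-1}(e^{h/2^{k-1}}-1)-2^k(e^{h/2^k}-1)=2^{k-1}(e^{h/2^k}-1)^2 .$$
Summing over $k\ge1$ gives
$$1+\frac1u=2+h+\sum_{k\ge1}2^{k-1}\big(u^{-2^{-k}}-1\big)^2.\tag{12}$$
Integration by parts and Frullani's integral give
$$h=\frac1{2\ln2}\int_0^\infty(1-u^\sigma)^2\,\frac{d\sigma}{\sigma^2}.\tag{13}$$

Integrate (12) against a profile $\mu$, and apply Lemma 4 to each term.

- The constant contributes at least $2\gamma(\mu)$.
- By (13) and (9) with $\beta=-\sigma$, the term $h$ contributes at least $\frac{\gamma(\mu)}{2\ln2}\int_0^\infty(1+\sigma)^{-2}d\sigma=\frac{\gamma(\mu)}{2\ln2}$.
- By (9) with $\beta=2^{-k}$, the $k$th term of the sum contributes at least $\gamma(\mu)\,2^{k-1}/(2^k-1)^2$.

This proves the first inequality. Six terms of the series already give $1/\kappa>4.085$.

*The second inequality.* Let $\mu$ be Lebesgue measure on $[1/25,1)$, and put $H=\ln25$. Then $d(\mu)=0.96+H$. Since $\gamma$ and $d$ are homogeneous in $\mu$, it suffices to show that $\gamma(\mu)\ge0.95$.

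For $f\in C[0,1]$, put $F(x)=x^{-1}\int_0^xf$ and $g=f-F=xF'$. We use the classical identity for the Cesàro operator (cf. [15]),
$$\int_0^xf^2-xF(x)^2=\int_0^xg^2,$$
which follows by differentiation. It gives $\operatorname{Var}f=\int_0^1g^2$ and, for $0<b\le1$,
$$\int_0^b\big(f(x)-f(ux)\big)^2du=b\big(f(x)-F(bx)\big)^2+\frac1x\int_0^{bx}g^2 .$$
Subtract the case $b=1/25$ from the case $b=1$ and integrate over $x$. This yields
$$\mathcal E_\mu(f)=\int_0^1\Big(1+\min\Big\{\ln\frac1x,H\Big\}\Big)g(x)^2dx-\frac1{25}\int_0^1\Big(g(x)+\int_{x/25}^x\frac{g(y)}y\,dy\Big)^2dx .$$

Now put $G(r)=e^{-r/2}g(e^{-r})$ for $r\ge0$, and define
$$(\mathcal KG)(r)=\int_r^{r+H}e^{(s-r)/2}G(s)\,ds,\qquad \mathcal T=I+\mathcal K .$$
With $\delta=0.01$, the inequality $\mathcal E_\mu(f)\ge0.95\operatorname{Var}f$ becomes
$$\int_0^\infty(\mathcal TG)^2dr\le\int_0^\infty\Big(1+25\big(\min\{r,H\}+\delta\big)\Big)G^2\,dr.\tag{14}$$

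We prove (14) by the Schur test. For a positive function $v$, Cauchy–Schwarz gives $(\mathcal TG)^2\le(\mathcal Tv)\,\mathcal T(G^2/v)$. The left side of (14) is therefore at most $\int G^2\,(\mathcal T^*\mathcal Tv)/v$. It suffices to find $v>0$ with
$$\mathcal Kv+\mathcal K^*(v+\mathcal Kv)\le25\big(\min\{r,H\}+\delta\big)\,v.\tag{15}$$
Here $(\mathcal K^*\psi)(r)=\int_{r_0}^re^{(r-s)/2}\psi(s)\,ds$, with $r_0=\max\{0,r-H\}$.

Take
$$v(r)=\frac{18e^{r/2}-10}{25(r+\delta)}\quad(0\le r\le H),\qquad v(r)=1\quad(r>H).$$
Let $Z(r)=\int_r^\infty e^{s/2}(v(s)-1)\,ds$, which vanishes for $r\ge H$. Since $\mathcal K1=8$,
$$\mathcal Kv=8+e^{-r/2}Z,\qquad v+\mathcal Kv=9-e^{r/2}(e^{-r}Z)' .$$
The left side of (15) is therefore
$$18e^{\min\{r,H\}/2}-10+e^{r/2-r_0}Z(r_0).$$
Suppose that $Z\le0$ everywhere. Then (15) holds for $r\le H$ by the definition of $v$, and for $r>H$ because $80<25(H+\delta)$.

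It remains to show that $Z\le0$. On $[0,H]$, the sign of $v-1$ is that of the convex function $18e^{r/2}-10-25(r+\delta)$. This function is positive at $0$ and negative at $H$, so it changes sign exactly once. Thus $Z$ first decreases and then increases to $Z(H)=0$, and we need only check $Z(0)$.

Expanding the exponentials and using $H<3.22$, we obtain
$$25\big(Z(0)+8\big)=\int_0^H\frac{18e^r-10e^{r/2}}{r+\delta}\,dr\le8\ln323+\sum_{k\ge1}\big(18-10\cdot2^{-k}\big)\frac{3.22^k}{k\cdot k!}.$$
Here $8\ln323<46.3$. Also, $\sum_{k\ge1}3.22^k/(k\cdot k!)<9.78$ and $\sum_{k\ge1}1.61^k/(k\cdot k!)>2.58$. The right side is therefore less than $46.3+176.1-25.8<200$. Hence $Z(0)<0$, which completes the proof. ∎

The profile used in this proof has a simple meaning. Agent $j$ uses about $23\%$ of its links on arrival and spreads them evenly over the agents numbered from $j/25$ to $j$. It keeps the rest for later arrivals. For large $q$, the resulting network of Theorem 7 is within $8\%$ of the optimum.

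## IV. Numerical examples

We evaluate the bounds for $n=3$, $a_1=a_2=1$ and $w_{\max}=1/q$. Then $\Delta=1$, and consensus is reached exactly when $\lambda_2>a_0$. For $q=100$, Lemma 5 gives graphs of every large size on which any $a_0<0.8$ is stabilizing. The situation changes when the graphs must be nested.

### A. Critical network size

Let $a_0=0.6$, and suppose that a network of $1000$ agents reaches consensus. If it also does so after growing to $M$ agents, then (5) requires
$$0.6\,\Big(0.999+1-\frac{1000}M\Big)<1 .$$
Consensus therefore fails at every size $M\ge3010$. This holds for every $q$, however the new links are chosen.

### B. Instability between stable sizes

Let $a_0=0.3$ and $q=100$. The network of Lemma 6 has $R=50$ and $k=48$. Whenever a level is complete,
$$\lambda_2\ge\frac{48-2\sqrt{48}}{100}>0.34,$$
so consensus is reached at infinitely many sizes. However, $0.3>\kappa$. By Theorem 1, this network and every other growing network also lose consensus at infinitely many sizes.

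For $a_0=0.22<\kappa$ and sufficiently large $q$, Theorem 7 gives a network that retains consensus at every size from $N_0$ onward.

## V. Conclusions

The instability found in [1] persists in expander networks when they must be built by adding agents and the gains are too weak. For third- and fourth-order agents with large neighborhoods, we have located the thresholds. The gains must tolerate an algebraic connectivity of about $\kappa qw_{\max}$ for consensus at every size, and about $qw_{\max}/2$ for consensus at infinitely many sizes. For higher orders, the same bounds hold in terms of $\lambda_-$ and $\lambda_+$. The constructions show that the hypothesis $\lambda_2\to0$ cannot be removed without a condition on the gains.

Some questions remain. We have characterized $\kappa$ and bounded it, but have not found a closed form. The thresholds are sharp only as $q\to\infty$, and our proofs do not give explicit values for the growth factor $C$ or the initial size $N_0$. It would also be useful to know how the constant rises from $\kappa$ toward $1$ when each arrival may remove a limited number of links.
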